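# Reference Strategies and the Existence of Belief-Based Equilibria in Dynamic Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic dynamic games with a finite horizon, asymmetric information and hidden actions. Ouyang, Tavafoghi and Teneketzis compress the common information of such a game into one belief per agent. Agent $i$'s belief is computed as if he randomized uniformly while the others followed their predicted strategies. Equilibria based on these beliefs may fail to exist. We ask whether the uniform strategy is responsible, and replace it by a general *reference strategy*. Every two-agent zero-sum game has an exact belief-based Bayesian Nash equilibrium for almost every reference that is linear in the belief, hence for references arbitrarily close to the uniform one. In this equilibrium each agent uses only his compressed private information and his *opponent's* belief. The result fails for general utilities: for every $N\ge2$ there is a two-stage $N$-agent game in which no reference works, for an open set of utilities. With independent dynamics, and off-path beliefs reset factor by factor, suitable references work for any number of agents and all utilities.

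## 1 Introduction

We study the existence of equilibria based on compressed information in stochastic dynamic games whose agents have private observations and hidden actions. We work in the model of Ouyang et al. (2023), referred to below as OTT. There, each agent keeps a summary of his private information, and the common information is replaced by $N$ Common Information Based (CIB) beliefs, one per agent. A Bayesian Nash Equilibrium (BNE) that depends only on these quantities is a Sufficient Information Based BNE (SIB-BNE). OTT give a backward procedure that finds a SIB-BNE whenever all of its steps can be solved.

Agent $i$'s CIB belief has to remain valid after he secretly deviates. OTT therefore compute it with his strategy replaced by the uniform one. This choice looks like a normalization, because it cancels once agent $i$ conditions on his private information.

The choice does, however, decide which common histories receive the same beliefs, and a SIB strategy must treat such histories alike. This raises the question we address:

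> Does the existence of a SIB-BNE depend on the strategy used in place of agent $i$'s own, and can that strategy be chosen so that a SIB-BNE exists?

Existence does depend on it. In two-agent zero-sum games almost every linear choice is good, although the uniform one may not be. With general utilities every choice can be bad.

### 1.1 Related Literature

Belief-based equilibria exist in finite games whose common belief does not depend on the strategies (Nayyar et al., 2014). For games with signaling, Ouyang et al. (2017) and Vasal et al. (2019) give sequential decompositions. Tang et al. (2023) show that these may have no solution, even in a two-stage zero-sum game with observed actions. The earlier preprints of Tavafoghi et al. (2018) and Vasal (2020) state existence results for related notions based on the true common belief; we do not use them. OTT hide the action in the example of Tang et al. and prove existence when a payoff parameter exceeds 24.

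Tang et al. (2024) prove existence for strategy-independent compressions that are mutually sufficient. The fixed point argument in our Lemma 3 is adapted from theirs, and consistent partitions of histories go back to Maskin and Tirole (2001). Tang et al. (2024) also ask whether a strategy-dependent compression can guarantee existence. Our Corollary 1 gives one for two-agent zero-sum games with rational data.

For zero-sum games, three lines of work are closest to ours.

1. If only one side controls the common belief, that side has a belief-based min-max strategy (Kartik et al., 2021).
2. Exact optimal play can be obtained by carrying a vector of payoffs, as in the dual game (De Meyer, 1996; Gensbittel and Oliu-Barton, 2020) and in safe re-solving (Burch et al., 2014).
3. Regularizing the utilities gives belief-based strategies that are approximately optimal (Sokota et al., 2023).

In our result both agents may control the beliefs, the utilities are unchanged, and the equilibrium is exact. The only public statistic an agent carries is a Bayesian filter driven by his own strategy and a reference strategy for his opponent.

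### 1.2 Contribution

Our main result is that every finite two-agent zero-sum game, with any sufficient private information, has a SIB-BNE for almost every linear reference (Theorem 1). If deviations cannot be detected, a SIB-BNE can be chosen to solve the sequential decomposition at all beliefs that occur (Theorem 2). We solve the example of OTT for all parameters and references, and find that the uniform reference fails on two intervals (Proposition 1).

For general utilities we give a game in which every reference fails, also after small perturbations of the utilities (Theorem 3). We complement it with an existence result for independent dynamics under a factorwise off-path rule (Theorem 4).

These are existence results. We make no claim about efficient computation or about continuity of the strategies in the beliefs.

### 1.3 Organization

Section 2 gives the model and Section 3 the plan of the argument. Section 4 identifies the histories that a generic reference merges. Section 5 treats zero-sum games, Section 6 the example, and Section 7 general utilities.

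## 2 Model

### 2.1 System Dynamics and Information Structure

The agents are $i\in\mathcal N=\{1,\dots,N\}$, time is $t=1,\dots,T$, and all state, action and observation sets are finite. The state $X_{t+1}$ is a function of $X_t$, the action profile $A_t$ and independent noise. Before acting at $t$, agent $i$ receives a private observation $Y^i_t$ and all agents receive a common observation $Z_t$. Each observation is a function of $(X_t,A_{t-1})$ and independent noise.

The common history is $C_t=Z_{1:t}$. Agent $i$'s private information is $P^i_t=(Y^i_{1:t},A^i_{1:t-1})$, and $H^i_t=(C_t,P^i_t)$.

### 2.2 Strategies and Utilities

A strategy $g^i$ maps each $h^i_t$ to a distribution on $\mathcal A^i_t$. Agent $i$ maximizes $U^i(g)=\mathbb E^g\sum_t u^i_t(X_t,A_t)$. A profile is a BNE if no agent gains by switching to any other strategy.

### 2.3 Sufficient Private Information

Let $S^i_t\in\mathcal S^i_t$ be a function of $H^i_t$ with a recursive update $S^i_{t+1}=\phi^i_{t+1}(S^i_t,Y^i_{t+1},Z_{t+1},A^i_t)$. A *prescription* is a map $\gamma^i:\mathcal S^i_t\to\Delta(\mathcal A^i_t)$. It is *completely mixed* if all its entries are positive. A strategy is *$S$-based* if at each $t$ it applies a prescription $g^i_t(C_t)$ to $S^i_t$.

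**Definition 1** (OTT, Definition 1). $S$ is *sufficient private information* if, for every $S$-based profile $g$, every $i$, and every $h^i_t$ of positive probability,
$$\mathbb P^g(x_t,s^{-i}_t\mid h^i_t)=\mathbb P^g(x_t,s^{-i}_t\mid s^i_t,c_t).$$

We fix such an $S$ and put $\Omega_t=\mathcal X_t\times\prod_i\mathcal S^i_t$. Let $Q_0(\omega,z)$ be the law of $((X_1,S_1),Z_1)$. Given the whole past and $A_t$, the law of $((X_{t+1},S_{t+1}),Z_{t+1})$ is a fixed kernel $Q_t(\cdot\mid (X_t,S_t),A_t)$. For a measure $m$ on $\Omega_t$, define
$$F_t(m,\gamma,z)(\omega')=\sum_{\omega=(x,s)}\sum_a m(\omega)\prod_j\gamma^j(a^j\mid s^j)\,Q_t(\omega',z\mid\omega,a).$$
For an $S$-based profile $g$, the measures $m^g(c_t)=\mathbb P^g((X_t,S_t)=\cdot\,,\,C_t=c_t)$ satisfy
$$m^g(z_1)=Q_0(\cdot,z_1),\qquad m^g(c_t,z)=F_t(m^g(c_t),g_t(c_t),z).\tag{1}$$
The support of $F_t(m,\gamma,z)$ depends on $m$ and $\gamma$ only through their supports. We write $|m|$ for the total mass and $\operatorname{nor}m=m/|m|$. By convention $\operatorname{nor}0$ is the uniform distribution.

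The next lemma is the policy independence property of OTT (Lemma 1).

**Lemma 1.** *Let $g$ be $S$-based and let $\hat g^i$ be any strategy. Suppose $h^i_t$ has positive probability under both $g$ and $(\hat g^i,g^{-i})$. Then, under $(\hat g^i,g^{-i})$, the law of $(X_t,S_t)$ given $h^i_t$ is $m^g(c_t)$ conditioned on $s^i_t$.*

*Proof.* Agent $i$'s strategy enters the probability of $(h^i_t,x_t,s_t)$ only through the factor $\prod_{r<t}\hat g^i_r(a^i_r\mid h^i_r)$, which cancels on conditioning. So the conditional law is the same as under $g$, and Definition 1 applies. ∎

### 2.4 Equilibrium Concept

Write $\pi=(\pi^1,\dots,\pi^N)\in\Delta(\Omega_t)^N$. A *SIB profile* $\sigma$ assigns a prescription $\sigma^i_t(\pi)$ to every $i,t,\pi$. A *reference* $\rho$ assigns a completely mixed prescription $\rho^i_t(\pi)$ to every $i,t,\pi$.

**Definition 2.** The CIB beliefs generated by $(\rho,\sigma)$ are
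$$\Pi^i_1=\operatorname{nor}Q_0(\cdot,Z_1),\qquad \Pi^i_{t+1}=\operatorname{nor}F_t\big(\Pi^i_t,(\rho^i_t(\Pi_t),\sigma^{-i}_t(\Pi_t)),Z_{t+1}\big).\tag{2}$$
They are functions $\pi_t(c_t)$ of the common history. We call $\sigma$ a *$\rho$-SIB-BNE* if the $S$-based profile $c_t\mapsto\sigma_t(\pi_t(c_t))$ is a BNE.

For the uniform reference these are the beliefs and equilibria of OTT (Definitions 4 and 5). For any reference, Lemma 1 shows that $\Pi^i_t$ conditioned on $S^i_t$ is agent $i$'s correct belief against $\sigma^{-i}$, whatever strategy he uses.

**Definition 3.** Let $\Theta^i$ be the set of families $\theta^i=(\theta^i_{t,\omega})_{t\le T,\,\omega\in\Omega_t}$ of completely mixed prescriptions for agent $i$. For $b\in\Delta(\Omega_t)$ put
$$\theta^i_t[b]=\sum_\omega b(\omega)\,\theta^i_{t,\omega}.$$
The *linear reference* with parameter $\theta$ is $\rho^{\theta,i}_t(\pi)=\theta^i_t[\pi^i]$.

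The uniform reference is linear. For $J\subseteq\mathcal N$, the set $\Theta^J=\prod_{i\in J}\Theta^i$ is convex and open in its affine hull. We call a subset *thin* if it lies in the zero set of a polynomial that is not identically zero on $\Theta^J$. Thin sets are Lebesgue null and nowhere dense, and finite unions of thin sets are thin.

## 3 Objective and Methodology

### 3.1 Objective

We want to know for which games some reference admits a SIB-BNE. The difficulty is circular. The strategies must be equal on histories with equal beliefs, and the strategies determine which histories these are.

### 3.2 Methodology

- **Step 1.** We show that two histories merged by a generic linear reference stay merged under every completely mixed behavior that respects the earlier mergers.
- **Step 2.** We deduce that a game in which the other agents' early moves are frozen has an equilibrium that respects these mergers.
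- **Step 3.** In a zero-sum game we freeze one agent's strategy one period at a time, moving forward, without changing the value.
- **Step 4.** We solve the example of OTT.
- **Step 5.** We examine general utilities.

## 4 Compression of Common Information by a Generic Reference

Throughout this section we fix a nonempty set $J$ of agents and a time $t$. For the agents outside $J$ we fix prescriptions $f_\tau(c_\tau)$ at all times $\tau<t$.

### 4.1 Merged histories (Step 1)

For $\tau\le t$, call $c_\tau$ *live* if it has positive probability when the agents in $J$ randomize uniformly and the others follow $f$. Any other completely mixed behavior of $J$ gives the same live histories. For $\theta\in\Theta^J$, define along live histories
$$b^\theta(z_1)=\operatorname{nor}Q_0(\cdot,z_1),\qquad b^\theta(c_\tau,z)=\operatorname{nor}F_\tau\big(b^\theta(c_\tau),(\theta_\tau[b^\theta(c_\tau)],f_\tau(c_\tau)),z\big).\tag{3}$$

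For live histories of equal length, write $c_\tau\sim c'_\tau$ if $b^\theta(c_\tau)=b^\theta(c'_\tau)$ for **all** $\theta\in\Theta^J$. We call the equivalence classes simply *classes*. The classes at time $\tau$ depend on $f$ only through $f_{1:\tau-1}$.

**Lemma 2.**

*(i) For $\theta$ outside a thin set, and all live $c_\tau,c'_\tau$ with $\tau\le t$, we have $b^\theta(c_\tau)=b^\theta(c'_\tau)$ if and only if $c_\tau\sim c'_\tau$.*

*(ii) Let $c_\tau\sim c'_\tau$. Let $g$ be an $S$-based profile such that, before time $\tau$, the agents outside $J$ follow $f$ and the prescriptions of $J$ are completely mixed and constant on classes. Then $\operatorname{nor}m^g(c_\tau)=\operatorname{nor}m^g(c'_\tau)$.*

*(iii) Let $\tau<t$, $c_\tau\sim c'_\tau$ and $f_\tau(c_\tau)=f_\tau(c'_\tau)$. Then $(c_\tau,z)$ is live if and only if $(c'_\tau,z)$ is, and in that case the two are equivalent.*

*Proof.* By (3), $b^\theta(c_\tau)$ is a rational function of $\theta$ whose denominator does not vanish on $\Theta^J$. Each inequivalent pair therefore has equal beliefs only on a thin set. There are finitely many pairs, which proves (i). Part (iii) is immediate from (3).

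For (ii), let $c_r,c'_r$ denote the prefixes of the two histories, and let $D=\{r<\tau:c_r\not\sim c'_r\}$. Let $E$ be the set of pairs $(\gamma,\gamma')$ of sequences of completely mixed prescriptions for $J$, at times $r<\tau$, such that $\gamma_r=\gamma'_r$ for $r\notin D$. The set $E$ is convex and open in its affine hull.

For $(\gamma,\gamma')\in E$, run (1) along $c_\tau$ with prescriptions $(\gamma_r,f_r(c_r))$, and along $c'_\tau$ with $(\gamma'_r,f_r(c'_r))$. Call the resulting nonzero measures $n_r,n'_r$, and their normalizations $p_r,p'_r$. It suffices to prove $p_\tau=p'_\tau$ on $E$. This is the polynomial identity $|n'_\tau|\,n_\tau=|n_\tau|\,n'_\tau$, so it suffices to prove it on a nonempty open subset of $E$.

Take $\theta^*$ as in (i), and set $\gamma^*_r=\theta^*_r[b^{\theta^*}(c_r)]$ and $\gamma'^*_r=\theta^*_r[b^{\theta^*}(c'_r)]$. This pair lies in $E$. At this pair $p_r=b^{\theta^*}(c_r)$ and $p'_r=b^{\theta^*}(c'_r)$, so $p_r\ne p'_r$ for $r\in D$. These inequalities persist nearby.

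We show that every nearby pair $(\gamma,\gamma')$ is produced by some $\theta\in\Theta^J$. For $r\ge\tau$ put $\theta_r=\theta^*_r$. For $r<\tau$ with $r\notin D$ put $\theta_{r,\omega}=\gamma_r$ for all $\omega$. For $r\in D$ let
$$d=p'_r-p_r,\qquad \lambda(\omega)=\frac{d(\omega)-\langle p_r,d\rangle}{\langle d,d\rangle},$$
so that $\langle p_r,\lambda\rangle=0$ and $\langle p'_r,\lambda\rangle=1$, and put
$$\theta_{r,\omega}=\theta^*_{r,\omega}+(1-\lambda(\omega))\big(\gamma_r-\theta^*_r[p_r]\big)+\lambda(\omega)\big(\gamma'_r-\theta^*_r[p'_r]\big).$$
The two correction terms sum to zero over each agent's actions. They tend to zero as $(\gamma,\gamma')\to(\gamma^*,\gamma'^*)$, because $\lambda$ stays bounded. Hence $\theta\in\Theta^J$ for all pairs near $(\gamma^*,\gamma'^*)$.

By construction, $\theta_r[p_r]=\gamma_r$ and $\theta_r[p'_r]=\gamma'_r$ for every $r<\tau$. Induction on $r$ in (3) gives $b^\theta(c_r)=p_r$ and $b^\theta(c'_r)=p'_r$ for all $r\le\tau$. Since $c_\tau\sim c'_\tau$, we get $p_\tau=p'_\tau$. ∎

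**Remark 1.** A linear reference has too few parameters to assign arbitrary prescriptions to all histories. It suffices because a comparison of two histories involves only two beliefs per period, and two distinct probability vectors are linearly independent.

### 4.2 Equilibria of the frozen game (Step 2)

Let $G(f)$ be the game in which the agents outside $J$ must follow $f$ before time $t$. All other choices are unrestricted and may depend on the agent's full information. Call $(i,\tau)$ *free* if $i\in J$ or $\tau\ge t$.

**Lemma 3.** *Suppose $f_\tau$ is constant on classes for every $\tau<t$. Then $G(f)$ has an $S$-based BNE $g$ such that $g_\tau$ is constant on classes for every $\tau\le t$.*

*Proof.* We first extend the classes to times $\tau>t$. Call $c_\tau$ live if its prefix $c_t$ is live, and put $c_\tau\sim c'_\tau$ if $c_t\sim c'_t$ and $z_{t+1:\tau}=z'_{t+1:\tau}$. Under any profile of $G(f)$, the history $C_\tau$ is live almost surely. Let $K_\tau$ be its class. By Lemma 2(iii) and the definition just given, $K_{\tau+1}$ is a function of $(K_\tau,Z_{\tau+1})$.

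Fix a small $\varepsilon>0$. Let $\Sigma_\varepsilon$ be the set of $S$-based profiles of $G(f)$ whose free prescriptions are constant on classes, are uniform at histories that are not live, and have all entries at least $\varepsilon$. This set is nonempty, compact and convex.

Let $g\in\Sigma_\varepsilon$ and let $K$ be a class at time $\tau$. The measures $m^g(c)$, $c\in K$, are positive multiples of one another. For $\tau\le t$ this is Lemma 2(ii), and for later times it follows from (1). Their common support does not depend on $g$. Let $R^i_\tau$ be the set of pairs $(K,s^i)$ for which these measures give $s^i$ positive mass. For such a pair, the conditional law $\mu^g(\cdot\mid K,s^i)$ on $\Omega_\tau$ is well defined and continuous in $g$.

Let agent $i$ use any strategy of $G(f)$ against $g^{-i}$. Each $h^i_\tau$ of positive probability then also has positive probability under $g$. By Lemma 1, $(K_\tau,S^i_\tau)\in R^i_\tau$ almost surely, and the law of $(X_\tau,S_\tau)$ given $H^i_\tau$ is $\mu^g(\cdot\mid K_\tau,S^i_\tau)$.

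The other agents' prescriptions depend only on $K_\tau$. So, given $(H^i_\tau,A^i_\tau)$, agent $i$'s expected current utility and the law of $(K_{\tau+1},S^i_{\tau+1})$ depend only on $(K_\tau,S^i_\tau,A^i_\tau)$. Thus he faces a finite Markov decision problem on the sets $R^i_\tau$, with data continuous in $g$. At times that are not free, his action is drawn from $f$, which is a function of the state of this problem.

Require him to give every action probability at least $\varepsilon$ at free times. By backward induction, the optimal action values of this constrained problem are continuous in $g$. Let $B(g)\subseteq\Sigma_\varepsilon$ consist of the profiles that, at every free $(i,\tau)$ and every state in $R^i_\tau$, maximize the expected action value subject to the constraint. The correspondence $B$ has nonempty convex values and a closed graph. Kakutani's theorem gives $g_\varepsilon\in B(g_\varepsilon)$. By dynamic programming, $g^i_\varepsilon$ is optimal against $g^{-i}_\varepsilon$ among all history-dependent strategies that obey the constraint.

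Let $g$ be a limit point of $g_\varepsilon$ as $\varepsilon\to0$. It is $S$-based and constant on classes. Any strategy $\hat g^i$ of $G(f)$ is the limit of the constrained strategies that use $(1-\varepsilon|\mathcal A^i_\tau|)\hat g^i_\tau+\varepsilon$ at free times. Continuity of $U^i$ gives $U^i(\hat g^i,g^{-i})\le U^i(g)$. ∎

## 5 Zero-Sum Games (Step 3)

### 5.1 Existence of SIB-BNE

**Theorem 1.** *Let $N=2$ and $u^2_t=-u^1_t$ for all $t$, and let $S$ be any sufficient private information. There is a thin subset of $\Theta^1\times\Theta^2$, depending on the game, such that for every $\theta$ outside it the game has a $\rho^\theta$-SIB-BNE of the form*
$$\sigma^1_t(\pi)=\sigma^1_t(\pi^2),\qquad \sigma^2_t(\pi)=\sigma^2_t(\pi^1).\tag{4}$$
*In particular, such equilibria exist for references arbitrarily close to the uniform one.*

*Proof.* The game is finite with perfect recall, so it has a value $v$ for agent 1. Call a strategy *optimal* if it guarantees the value. Take $J=\{2\}$. We construct prescriptions $f_1,\dots,f_T$ for agent 1 such that, for every $t$:

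- (a) $f_t$ is constant on the time-$t$ classes determined by $f_{1:t-1}$;
- (b) some optimal strategy of agent 1 coincides with $f_{1:t}$ up to time $t$.

Suppose $f_{1:t-1}$ has been constructed, and let $\hat f$ be an optimal strategy that extends it. For $t=1$, any optimal strategy will do. Let $g$ be the BNE of $G(f_{1:t-1})$ given by Lemma 3. In that game agent 2 is unrestricted and $\hat f$ is available to agent 1. Hence
$$\min_{\hat g^2}U^1(g^1,\hat g^2)=U^1(g^1,g^2)\ge U^1(\hat f,g^2)\ge v.$$
So $g^1$ is optimal in the original game, and $f_t=g^1_t$ satisfies (a) and (b). Later steps do not alter the classes at times up to $t$. After $T$ steps we have an optimal strategy $f$ that is constant on all of its own classes.

Take $\theta^2$ outside the thin set of Lemma 2(i) for $f_{1:T-1}$. Define
$$\sigma^1_t(\pi^2)=f_t(c_t)\quad\text{if }\pi^2=b^{\theta^2}(c_t)\text{ for a live }c_t,$$
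and let $\sigma^1_t(\pi^2)$ be uniform otherwise. This is well defined by (a) and Lemma 2(i).

The recursion (2) for $\Pi^2$ now involves only $\Pi^2$, $\theta^2$ and $\sigma^1$. Comparing it with (3) gives, by induction, $\pi^2_t(c_t)=b^{\theta^2}(c_t)$ on live histories. So the strategy induced by $\sigma^1$ agrees with $f$ on live histories. No strategy of agent 2 leads to any other history against $f$. Therefore $\sigma^1$ induces an optimal strategy, whatever $\theta^1$ and $\sigma^2$ are.

Exchanging the agents gives $\sigma^2$ for $\theta^1$ outside a thin set. A pair of optimal strategies is a BNE. ∎

The strategy $f$ does not depend on $\theta$, so the same equilibrium play is represented for almost every reference. Also, agent 1 can compute $\Pi^2$ without any prediction of agent 2's strategy.

The reference can be fixed before the game is known. As coordinates on $\Theta^1\times\Theta^2$, use the entries $\theta^i_{t,\omega}(a\mid s)$, omitting one action from each distribution.

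**Corollary 1.** *Fix $T$ and the sets $\mathcal X_t,\mathcal S^i_t,\mathcal A^i_t$. Let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$. Then every two-agent zero-sum game on these sets, with sufficient private information and rational probabilities and utilities, has a $\rho^\theta$-SIB-BNE of the form (4).*

*Proof.* Fix such a game. An equilibrium of the form (4) amounts to finitely many prescriptions, one per agent and common history, subject to two conditions. They must form a BNE, and each agent's prescriptions must agree at histories where the opponent's beliefs agree.

By the Tarski–Seidenberg theorem, the set of parameters for which no such prescriptions exist is described by sign conditions on finitely many nonzero rational polynomials. None of these vanishes at $\theta$. So if $\theta$ belonged to this set, a neighborhood of $\theta$ would too. This contradicts Theorem 1. ∎

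**Remark 2.** If agent 2's prescriptions do not affect the Bayes update, then $\Pi^2$ is the true common belief for every reference. Agent 1's half of Theorem 1 then reduces to the case treated by Kartik et al. (2021). At the other extreme, $\Pi^2$ may distinguish all live histories. The theorem fixes the space in which the statistic lies, but it does not bound the precision needed to store it.

### 5.2 Sequential decomposition

The stage-game conditions of OTT (Theorem 2) make sense for any reference. Put $V^i_{T+1}=0$ and
$$V^i_t(\pi,s^i)=\max_{a^i}\ \mathbb E\big[u^i_t(X_t,A_t)+V^i_{t+1}(\Pi_{t+1},S^i_{t+1})\mid \pi,s^i,a^i\big].\tag{5}$$
Here $(X_t,S_t)$ has law $\pi^i$ conditioned on $s^i$, the others use $\sigma^{-i}_t(\pi)$, and $\Pi_{t+1}$ follows (2). The conditions say that $\sigma^i_t(\pi)(\cdot\mid s^i)$ is supported on the maximizers in (5).

Say that *deviations are undetectable* if, for all $i$ and $h^i_t$, whether $\mathbb P^g(h^i_t)>0$ depends only on $g^i$. This holds, for instance, when the observation kernels have full support. Call $c_t$ *feasible* if it has positive probability under some profile.

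**Theorem 2.** *Suppose deviations are undetectable and a $\rho$-SIB-BNE exists. Then some $\rho$-SIB-BNE satisfies the stage-game conditions at every $(\pi_t(c_t),s^i)$ such that $c_t$ is feasible and $\pi^i_t(c_t)$ gives $s^i$ positive probability. In particular, this holds for almost every linear reference in a two-agent zero-sum game with undetectable deviations.*

*Proof.* Let $\sigma$ be a $\rho$-SIB-BNE. By undetectability, every feasible history has positive probability when agent $i$ uses his reference and the others use $\sigma^{-i}$. So on feasible histories $\pi^i_t(c_t)$ is the conditional law of $(X_t,S_t)$ under that profile.

By Lemma 1, agent $i$'s best response problem is a finite Markov decision problem on the states listed in the theorem, and (5) is its dynamic program. Let $M^i$ be the set of these states at which $\sigma^i$ uses a non-maximizing action. Since $\sigma^i$ is optimal, $M^i$ has probability zero under $\sigma$. By undetectability, it has probability zero whenever agent $i$ follows $\sigma^i$, whatever the others do. Consequently, if $(\pi,s^i)\in M^i$, then $\pi^j$ gives $s^i$ probability zero for every $j\neq i$.

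For each $i$, change $\sigma^i$ on $M^i$ to a maximizing action. The update of $\Pi^j$ and agent $j$'s decision problem use $\sigma^i(\pi)$, $i\ne j$, only at values $s^i$ to which $\pi^j$ gives positive probability. So the beliefs on feasible histories, the decision problems and the functions $V^j$ are all unchanged. The new profile uses only maximizers at the listed states, and is therefore a $\rho$-SIB-BNE. The last assertion follows from Theorem 1. ∎

## 6 An Illustrative Example (Step 4)

### 6.1 Model

We take the zero-sum game of OTT (Section 6), writing $\kappa$ for their parameter $c$. Alice observes $X_1$, which is uniform on $\{-1,1\}$, and takes a hidden action $A\in\{-1,1\}$. The next state is $X_2=X_1A$. A common observation $Z\in\{-1,1\}$ equals $X_1$ with probability $0.8$. Bob sees $Z$ and chooses $B\in\{-1,1\}$. Alice receives
$$\kappa\,\mathbf 1\{A=1\}+2\cdot\mathbf 1\{X_2=B=1\}+\mathbf 1\{X_2=B=-1\}.$$
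Her sufficient private information is $X_t$, and Bob has none. Let $r_x$ be the probability that her reference plays $A=x$ when $X_1=x$.

### 6.2 Existence of SIB-BNE

**Proposition 1.** *This game has no $\rho$-SIB-BNE if $r_1=r_{-1}$ and $0<|\kappa|<3/5$. In all other cases it has one. In particular, with the uniform reference a SIB-BNE exists if and only if $\kappa=0$ or $|\kappa|\ge3/5$.*

*Proof.* Let $\alpha_x=\mathbb P(X_2=1\mid X_1=x)$ and $\beta_z=\mathbb P(B=1\mid Z=z)$, and put $k=5\kappa/3$. After $Z=z$, Bob's CIB belief gives $X_2=1$ probability $q_z=0.8\alpha_z+0.2\alpha_{-z}$. Alice's gives it probability $0.8r_z+0.2r_{-z}$. So a profile is SIB if and only if
$$r_1\ne r_{-1},\quad\text{or}\quad q_1\ne q_{-1},\quad\text{or}\quad\beta_1=\beta_{-1}.$$
This settles the case $r_1\ne r_{-1}$. Assume from now on that $r_1=r_{-1}$.

Since $2\mathbb P(A=1)=1+\tfrac53(q_1-q_{-1})$, Alice's expected utility $U$ satisfies
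$$2U=\kappa+\tfrac43+\sum_{z=\pm1}\big(q_z-\tfrac13\big)\big(3\beta_z-1+zk\big).\tag{6}$$
The point $q=(1/3,1/3)$ is interior to the set of Alice's possible $q$, and it makes the sum zero.

Let $|k|<1$. Bob makes the sum zero with $\beta_z=(1-zk)/3\in(0,1)$. Against any other $\beta$, Alice can make the sum positive. Against any $q\ne(1/3,1/3)$, Bob can make it negative. So this pair is the unique equilibrium, and it is SIB exactly when $k=0$.

Let $|k|\ge1$. A strategy with $q_1=q_{-1}$ yields a zero sum against $\beta\equiv1/3$. Starting from $(1/3,1/3)$ and slightly raising $q_z$ for $z=\operatorname{sign}k$ guarantees a nonnegative sum. Hence Alice has an optimal strategy with $q_1\ne q_{-1}$. Together with any optimal strategy of Bob it forms a SIB-BNE. ∎

For $0<|\kappa|<3/5$, Bob's own belief is $1/3$ after both observations, whatever the reference. He must read his action from Alice's belief, as in (4).

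The example also shows that existence under the uniform reference depends on how the actions are listed. Adding a redundant copy of action $1$ gives $r_1=2/3$ and $r_{-1}=1/3$, and restores existence for all $\kappa$.

**Remark 3.** In Theorem 1 the reference must be allowed to depend on the belief. Modify the example so that $Z_1=X_1$ is the only common observation, $S_1$ is trivial, $X_2=A$, and Alice's first-stage utility is $kX_1\mathbf 1\{A=1\}$. Then (6) holds without the constant $\kappa$, with $q_z=\mathbb P(A=1\mid Z_1=z)$. A reference that ignores the belief gives Alice the same second-stage belief for both values of $Z_1$. So for $0<|k|<1$ no such reference admits a SIB-BNE.

## 7 The Case of General Utilities (Step 5)

### 7.1 A game in which every reference fails

Each CIB belief describes the deviations of a single agent. We construct a common observation that is pure noise unless *all* agents deviate, and that every equilibrium nevertheless follows.

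**Theorem 3.** *For every $N\ge2$ there is a two-stage $N$-agent game, with $S^i_t=P^i_t$, that has no $\rho$-SIB-BNE for any reference $\rho$. This remains true under all sufficiently small perturbations of the utilities.*

*Proof.* At time 1 there is no information and all actions are hidden. Alice chooses $e\in\{0,1\}$, where $1$ is an audit. Bob chooses $d\in\{-1,0,1\}$. Each remaining agent $j$, if there are any, chooses $w^j\in\{0,1\}$. Let $\mathcal E$ be the event that all $N$ actions are nonzero.

Let $W,W'$ be independent bits, each equal to 1 with probability $1/3$. On $\mathcal E$, put $X_2=(A_1,W)$ and $Z=W$. Otherwise put $X_2=(A_1,*)$ and $Z=W'$. Thus $Z$ is independent of $A_1$. At time 2 everyone observes $Z$ and nothing else. Alice then chooses a bit $a$ and Bob a bit $b$.

Let $L=\mathbf 1_{\mathcal E}\mathbf 1\{b\ne W\}$, which is a function of $(X_2,b)$ and equals $\mathbf 1_{\mathcal E}\mathbf 1\{b\ne Z\}$. The utilities, all paid at time 2, are
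$$u^{\rm Alice}=\mathbf 1\{a=b\}-e+7L,\qquad u^j=w^j\big(|d|-\tfrac13\big),$$
$$u^{\rm Bob}=\begin{cases}\mathbf 1\{a=b\},&d=0,\\ \tfrac56+d\big(a-\tfrac13\big)-7L,&d\ne0.\end{cases}$$

A *plan* is a first action together with, for Alice and Bob, a map from $Z$ to the second action. Every BNE induces a mixed Nash equilibrium of the finite game in plans. Fix such an equilibrium, and let $x_z=\mathbb P(a(z)\ne z)$ and $y_z=\mathbb P(b(z)\neq z)$.

*Claim 1: if Bob uses a plan with $d=0$, then $b(z)=z$ in that plan.* His best plan with $d=0$ yields
$$1-\tfrac23\min(x_0,1-x_0)-\tfrac13\min(x_1,1-x_1).$$
The better of the two plans with $d=\pm1$ and $b(z)=z$ yields $\frac56+\frac13|2x_0-x_1|$. So he uses $d=0$ only if
$$2\min(x_0,1-x_0)+\min(x_1,1-x_1)+|2x_0-x_1|\le\tfrac12.$$
If $x_0\ge1/2$, the left side is at least $2-x_1\ge1$. If $x_0<1/2\le x_1$, it is at least $2x_0+(1-x_1)+(x_1-2x_0)=1$. Hence $x_0,x_1<1/2$, and $b(z)=z$ is the only optimal map to combine with $d=0$.

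*Claim 2: $y_0,y_1<1/2$.* By Claim 1, $y_z=\mathbb P(d\ne0,\,b(z)\ne z)$. If $\mathbb P(d\ne0)\le1/3$, we are done. Otherwise every remaining agent plays $w^j=1$, and there are two cases.

- If Alice audits with positive probability, a plan with $d\ne0$ that does not copy $Z$ is strictly worse than the plan with the same $d$ that does. Then $y_0=y_1=0$.
- If she never audits, auditing must be unprofitable, so $7(\frac23y_0+\frac13y_1)\le1$. Then $y_0,y_1\le3/7$.

This proves Claim 2.

By Claim 2, Alice plays $a(z)=z$. Bob then gets 1 from $d=0$ with $b(z)=z$, and at most $5/6$ from any other plan. Given $d=0$, Alice strictly prefers $e=0$ and each remaining agent strictly prefers $w^j=0$. So the game in plans has exactly one equilibrium, and it is strict: **all first actions are zero and $a=b=Z$.**

The same holds after a small perturbation of the utilities. Indeed, equilibria of the perturbed games converge to this one as the perturbation vanishes. By strictness, each agent's equilibrium plan is then his only best response to them.

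Now let $\sigma$ be a $\rho$-SIB-BNE. Its first actions are all zero. When agent $i$ alone is replaced by his reference, some other agent still plays zero, so $\mathcal E$ has probability zero. Then $Z=W'$ is independent of $(X_2,S_2)$. Hence every $\Pi^i_2$ is the same for $Z=0$ and $Z=1$. Alice's second action depends only on $(e,\Pi_2)$, so it cannot equal $Z$ almost surely. This is a contradiction. ∎

**Remark 4.** Both observations always have positive probability, so the off-path rule plays no role here. The proof also applies if the strategies may use a belief for every proper coalition $J\subsetneq\mathcal N$, computed with all of $J$ following references. This cannot be extended to $J=\mathcal N$. Lemmas 2 and 3, with $J=\mathcal N$ and $t=T$, show that in every game the generic belief $b^\theta$ of the full coalition supports a BNE.

### 7.2 Independent dynamics

When the dynamics are independent, the $N$ beliefs determine the belief of the full coalition. Suppose $X_t=(X^1_t,\dots,X^N_t)$ and write $\omega^i=(x^i,s^i)$. We say the dynamics are *independent* if there are nonnegative functions $Q^i_t$ with
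$$Q_0(\omega,z)=\prod_iQ^i_0(\omega^i,z),\qquad Q_t(\omega',z\mid\omega,a)=\prod_iQ^i_t(\omega'^i,z\mid\omega^i,a^i).$$
This covers privately observed, conditionally independent Markov types with observed actions. It also covers hidden actions that are monitored through separate public signals.

For such dynamics $F_t(\bigotimes_j m^j,\gamma,z)=\bigotimes_jF^j_t(m^j,\gamma^j,z)$, where $F^j_t$ is built from $Q^j_t$. We use the *factorwise rule*: in (2), normalize each factor separately, so that only a vanishing factor is reset to uniform. This differs from (2) only after observations that are infeasible for agent $i$, where OTT (Remark 3) allow any rule.

Let $\nu(\pi)$ be the product over $i$ of the $\omega^i$-marginal of $\pi^i$.

**Theorem 4.** *Assume independent dynamics and the factorwise rule, and let $\rho^i_t(\pi)=\theta^i_t[\nu(\pi)]$. There is a thin subset of $\Theta^{\mathcal N}$, not depending on the utilities, such that for every $\theta$ outside it and all utilities the game has a $\rho$-SIB-BNE.*

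*Proof.* Apply Section 4 with $J=\mathcal N$ and $t=T$. Nothing is frozen, and the live histories are the feasible ones. The thin set of Lemma 2(i) does not involve the utilities.

The $i$-th factor of $\Pi^i$ is updated by $F^i_t$ with the prescription $\theta^i_t[\nu(\Pi_t)]$. Comparing with (3) gives, by induction, $\nu(\pi_t(c_t))=b^\theta(c_t)$ on feasible histories, for every $\sigma$.

Let $g$ be the BNE of Lemma 3. Put $\sigma_t(\pi)=g_t(c_t)$ if $\nu(\pi)=b^\theta(c_t)$ for a feasible $c_t$, and let $\sigma_t(\pi)$ be uniform otherwise. This is well defined by Lemma 2(i). It induces $g$ on all feasible histories, so it is a $\rho$-SIB-BNE. ∎

## 8 Conclusion

The reference strategy in a CIB belief system leaves each agent's private belief unchanged, but it can decide whether a SIB-BNE exists. In finite two-agent zero-sum games, an arbitrarily small linear perturbation of the uniform reference guarantees existence, and each agent then needs only his opponent's CIB belief. With general utilities, an equilibrium may have to follow an observation that is informative only after a joint deviation, and no choice of reference captures such an observation.

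Our construction moves forward in time and uses a time-dependent reference. We do not know whether discounted zero-sum games admit stationary optimal strategies of the form (4) under a time-invariant reference.

## References

- Burch N, Johanson M, Bowling M (2014) Solving imperfect information games using decomposition. AAAI.
- De Meyer B (1996) Repeated games, duality and the central limit theorem. Mathematics of Operations Research 21.
- Gensbittel F, Oliu-Barton M (2020) Optimal strategies in zero-sum repeated games with incomplete information: the dependent case. Dynamic Games and Applications 10. arXiv:1412.2206.
- Kartik D, Nayyar A, Mitra U (2021) Common information belief based dynamic programs for stochastic zero-sum games with competing teams. arXiv:2102.05838.
- Maskin E, Tirole J (2001) Markov perfect equilibrium: I. Observable actions. Journal of Economic Theory 100.
- Nayyar A, Gupta A, Langbort C, Başar T (2014) Common information based Markov perfect equilibria for stochastic games with asymmetric information: finite games. IEEE Transactions on Automatic Control 59.
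- Ouyang Y, Tavafoghi H, Teneketzis D (2017) Dynamic games with asymmetric information: common information based perfect Bayesian equilibria and sequential decomposition. IEEE Transactions on Automatic Control 62.
- Ouyang Y, Tavafoghi H, Teneketzis D (2023) An approach to stochastic dynamic games with asymmetric information and hidden actions. arXiv:2301.05288.
- Sokota S, D'Orazio R, Ling CK, Wu DJ, Kolter JZ, Brown N (2023) Abstracting imperfect information away from two-player zero-sum games. ICML. arXiv:2301.09159.
- Tang D, Tavafoghi H, Subramanian V, Nayyar A, Teneketzis D (2023) Dynamic games among teams with delayed intra-team information sharing. Dynamic Games and Applications 13. arXiv:2102.11920.
- Tang D, Subramanian V, Teneketzis D (2024) Information compression in dynamic games. arXiv:2407.12318.
- Tavafoghi H, Ouyang Y, Teneketzis D (2018) A unified approach to dynamic decision problems with asymmetric information, Part II: strategic agents. arXiv:1812.01132.
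- Vasal D (2020) Existence of structured perfect Bayesian equilibrium in dynamic games of asymmetric information. arXiv:2005.05586.
- Vasal D, Sinha A, Anastasopoulos A (2019) A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. IEEE Transactions on Automatic Control 64.
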